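\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\B}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\SM}{\mathsf{SM}}
\DeclareMathOperator{\tr}{tr}

\title{The Power of Shaped Noise:\\ Minimax Risk of Private ERM with Nearly Low-rank Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study unconstrained differentially private empirical risk minimization (DP-ERM) with non-smooth convex $G$-Lipschitz losses whose gradients lie, for each $k$, within distance $G_k$ of an unknown $k$-dimensional subspace of $\R^d$. Lee, Liu and Lu obtained a rank-dependent risk bound from function values alone when $G_k\le G/(n\epsilon\sqrt d)$, and asked whether larger $G_k$ can be tolerated. We determine the minimax risk for every sequence $(G_k)$ up to logarithmic factors, and attain it with a zeroth-order algorithm. For constant $k$ and high dimension, the right threshold for $G_k/G$ is $(n\epsilon\sqrt d)^{-1/2}$, the square root of the earlier one. For $G_k=G(k+1)^{-c}$ with $c>1/2$, the optimal dimension-free rate has exponent $\frac{2c+2c^2}{1+2c+2c^2}$, improving the exponent $\frac{2c}{1+2c}$ known for DP-SGD. The algorithm adds noise whose covariance depends on the gradients and is stable on every input.
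\end{abstract}

\section{Introduction}
An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) \cite{DMNS} if
\[
\Pr[\mathcal M(\D)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(\D')\in\mathcal O]+\delta
\]
for all events $\mathcal O$ and all datasets $\D,\D'$ that differ in one entry. In DP-ERM such an algorithm receives $\D=(z_1,\dots,z_n)$ and tries to minimize
\[
L(\theta;\D)=\frac1n\sum_{i=1}^n\ell(\theta;z_i).
\]
Its \emph{risk} is the expected gap between the loss of its output and the minimum. For convex Lipschitz losses the optimal risk scales as $\sqrt d/(n\epsilon)$ \cite{BST}, which says nothing once $d\ge(n\epsilon)^2$. Guarantees for larger models must use more structure.

Throughout, $\epsilon\in(0,1]$, $\delta\in(0,1/2]$ and $N:=n\epsilon$. Vector norms are Euclidean, and $\lesssim$ hides universal constants.

\subsection{Unbounded domain and restricted Lipschitz continuity}
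A \emph{profile} is a sequence $G=G_0\ge G_1\ge\cdots$ with $G>0$ and $G_j=0$ for $j\ge d$. We work in the setting of Lee, Liu and Lu \cite{LLL}.

\begin{assumption}[Restricted Lipschitz continuity]\label{a:rlc}
Each $\ell(\cdot;z)$ is convex on $\R^d$. For every $j\ge0$ there is an orthogonal projection $P_j$ of rank at most $j$ such that $\|(I-P_j)g\|\le G_j$ for every subgradient $g$ of every loss.
\end{assumption}

\begin{assumption}[Unconstrained domain]\label{a:dom}
The output may be any point of $\R^d$, and $L(\cdot;\D)$ has a minimizer $\theta^*$ with $\|\theta^*\|\le C$.
\end{assumption}

In \cite{LLL} the norm bound is stated for individual losses and applied to $L$. Our hard instances satisfy both versions. As in \cite{LLL,Li}, the algorithm knows $C$ and the profile but is not given the projections. Let $\Risk$ be the smallest worst-case risk of such an $(\epsilon,\delta)$-DP algorithm.

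\subsection{Motivations}
The main theorem of \cite{LLL} (Theorem 2.2 there) shows that the regularized exponential mechanism has risk
\begin{equation}\label{e:LLL}
O\Big(\frac{GC\sqrt{k\log(1/\delta)}}{N}\Big)\qquad\text{provided that}\qquad G_k\le\frac{G}{N\sqrt d},
\end{equation}
using $O(N^2\log^2(nd/\delta))$ function values. The dimension has moved from the conclusion into the hypothesis. Weakening this hypothesis is the first open problem of that paper.

\begin{quote}
\textbf{Question 1}: \emph{How far from a low-dimensional subspace may the gradients be before the dimension enters the risk?}
\end{quote}

Li et al.\ \cite{Li} use the whole profile. For $G_j\le Gj^{-c}$ with $c>1/2$, they show that DP-SGD has risk $\tilde O(GC\,N^{-2c/(1+2c)})$. Both methods calibrate their noise to the full Lipschitz constant in every direction.

\begin{quote}
\textbf{Question 2}: \emph{What is the optimal risk for a given profile, and do function values suffice to reach it?}
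\end{quote}

\subsection{Our contributions}
Both answers come from one formula. Define
\begin{equation}\label{e:R}
\tau_m=\sum_{l\ge0}2^{l/2}G_{2^lm},\qquad
\cR=\min\Big\{G,\ \min_{k\ge0,\ m\ge1}\Big(\frac{(k+1)G+G_k\sqrt m}{N}+\tau_m\Big)\Big\}.
\end{equation}

\begin{theorem}[Minimax risk]\label{t:main}
For every profile, all $n,d,\epsilon$, and $\delta\le1/(100n)$,
\[
\frac{C\cR}{\sqrt{\log(2n)}\,\log(2d)}\ \lesssim\ \Risk\ \lesssim\ C\cR\log^6\frac{2nd}{\delta}.
\]
The upper bound is attained using function values only.
\end{theorem}

This combines Theorems~\ref{t:upper} and~\ref{t:lower}, neither of which contains $\log d$. The gain over earlier bounds is that $\sqrt m$ is multiplied by $G_k$ rather than by $G$.

\paragraph{Question 1:} Suppose that only one coefficient $G_k$ is controlled, as in \eqref{e:LLL}.

\begin{corollary}\label{c:two}
Let $1\le k<d$, with $G_j=G$ for $j<k$ and $G_j=G_k$ for $k\le j<d$. Put $\rho=\sqrt d/N$. Up to universal constants,
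\[
\cR\asymp\min\Big\{G,\ \ G\rho,\ \ \frac{G\sqrt k}{N}+\sqrt{GG_k\rho},\ \ \frac{Gk}{N}+G_k\min\{\rho,\sqrt\rho\}\Big\}.
\]
\end{corollary}

In particular the risk is $\tilde O(GCk/N)$ whenever $G_k\le Gk/(\sqrt N d^{1/4})$. For constant $k$ this is the rate \eqref{e:LLL}, up to logarithms, with the threshold for $G_k/G$ replaced by its square root. The new threshold is optimal for $d\ge N^2$. For example, if $d=N^6$ and $G_k=G/N^2$, the bounds of \cite{LLL,Li} are trivial, while ours is $\tilde O(GC/N)$. The corollary also settles large $k$. When $1\ll k\ll\min\{d,N^2\}$, the rate $GC\sqrt k/N$ is attainable exactly when $G_k\lesssim Gk/(N\sqrt d)$, all up to logarithms.

\paragraph{Question 2:} Theorem~\ref{t:main} is the general answer. For polynomial decay it gives a new exponent.

\begin{corollary}\label{c:poly}
Let $G_j=G(j+1)^{-c}$ for $j<d$, where $c>1/2$, and let $N\ge1$. In every dimension, $O_c(N^3)$ expected value queries suffice for risk
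\[
O_c\Big(GC\,N^{-\frac{2c+2c^2}{1+2c+2c^2}}\log^6(n/\delta)\Big).
\]
If $d\ge N^2$ and $\delta\le1/(100n)$, then $\Risk=\Omega_c\big(GC\,N^{-\frac{2c+2c^2}{1+2c+2c^2}}/\sqrt{\log(2n)}\big)$.
\end{corollary}

For $c=1$ the rate improves from $N^{-2/3}$ to $N^{-4/5}$. Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
Article&Oracle&Tolerated $G_k/G$&Risk$/GC$ for decay $j^{-c}$&Optimal?\\\hline
\cite{Li}&gradients&$N^{-1}d^{-1/2}$&$N^{-2c/(1+2c)}$&no\\\hline
\cite{LLL}&values&$N^{-1}d^{-1/2}$&grows with $d$&no\\\hline
This paper&values&$N^{-1/2}d^{-1/4}$&$N^{-(2c+2c^2)/(1+2c+2c^2)}$&yes\\\hline
\end{tabular}
\caption{Guarantees under Assumptions~\ref{a:rlc} and~\ref{a:dom} for $d\ge N^2$, without logarithms. The third column is for constant $k$ and risk $\tilde O(GC/N)$.}\label{tab}
\end{table}

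\subsection{Related work}
Dimension-free bounds for unconstrained problems began with generalized linear models \cite{JT,SSTT}. The works closest to ours are \cite{LLL}, which builds on the sampler of \cite{GLL}, and \cite{Li}, which introduced restricted Lipschitz continuity and the dyadic decomposition used in Lemma~\ref{l:sgd}. The theorem of \cite{Li} imposes the condition only on the average loss. Our improvement uses the per-example form assumed in \cite{LLL}. Another line of work finds the gradient subspace from public data \cite{ZWB,KRRT}. Using many finite differences per example to control sensitivity appears in \cite{KLT}.

Noise shaped by an unreleased covariance was used for mean estimation in \cite{BGSUZ}. The paper \cite{KMV} stabilizes such estimates with a strongly convex potential. Our covariance is a hinged version of Tyler's estimator \cite{Tyler}, whose geodesic convexity and regularization are studied in \cite{Wiesel,DT}. Sensitivity in a Riemannian metric appears in \cite{RBS}. We reduce bias with a telescoping sum over random batch sizes, an idea of \cite{BG} brought to private optimization by \cite{GGKKM}.

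Private subspace estimation is studied in \cite{SS,Tsf} under spectral gap conditions, which we do not need. Mean estimation for anisotropic data is studied in \cite{DJYZZ}, and \cite{GLSUZ} shows that it cannot be dimension-free when the covariance is unknown. Our lower bound reflects a similar obstacle. It uses the tracing method of \cite{BUV,DSSUV} on tightly clustered points, as does \cite{PTU}.

\section{Upper bound via shaped noise}\label{s:upper}
Fix integers $k\ge0$, $m\ge1$ and a number $\gamma\in(0,G]$ with $\gamma\ge G_k$. Set
\begin{equation}\label{e:par}
\Lambda=\Big\lceil10\log\frac{2nG}{\gamma\delta}\Big\rceil,\qquad
b_l=2^l(k+1)\Lambda^3,\qquad
M=\Big\lceil\frac{(k+1)^2\Lambda^3G^2}{\gamma^2}\Big\rceil.
\end{equation}
Let $J$ be the largest integer with $b_J\le N/(4\Lambda^{3/2})$. Put $T=4^J$ and $S=c_0\Lambda G\sqrt{1+m/M}$, where $c_0$ is a large universal constant.

The losses are accessed through \emph{probes}. A probe at $\theta$ draws $x\sim\cN(\theta,r^2I_d)$, where $r=C/(n\sqrt d)$. It also draws a matrix $\Phi=(\phi_1,\dots,\phi_M)\in\R^{d\times M}$ with independent $\cN(0,1/M)$ entries. To example $i$ it assigns the vector
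\[
h_i=\Big(\frac{\ell(x+r'\phi_j;z_i)-\ell(x;z_i)}{r'}\Big)_{j\le M}\in\R^M,
\]
which costs $M+1$ queries. The step $r'$ is fixed in Lemma~\ref{l:probe}. Write $h_\B=(h_i)_{i\in\B}$ and $\log_+=\max\{0,\log\}$.

\begin{algorithm}[ht]
\caption{The Shaped Mean $\SM(h_1,\dots,h_b)$, for $b\le n$}\label{alg:sm}
\begin{algorithmic}
\STATE Set $\beta=1/(100\Lambda)$, $\sigma=200\Lambda^{3/2}$ and $v_i=\min\{1,2G/\|h_i\|\}\,h_i/(2\gamma)$
\STATE Let $A\succ0$ minimize $F(A)=\frac12\|\log A\|_F^2+\beta\sum_i\log_+(v_i^\top Av_i/6)$
\STATE Set $c_i=\min\{1,4(v_i^\top Av_i)^{-1/2}\}$ and draw $Z\sim\cN(0,I_M)$
\STATE {\bf Output:} $\frac{2\gamma}{b}\big(\sum_ic_iv_i+\sigma A^{-1/2}Z\big)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Zeroth-order Descent with Shaped Noise}\label{alg:main}
\begin{algorithmic}
\STATE If $J<0$, output $0$. Otherwise set $\theta_1=0$ and $\eta=C/(S\sqrt T)$
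\FOR{$t=1,\dots,T$}
\STATE Activate each level $l\in\{0,\dots,J\}$ independently with probability $4^{-l}$
\FOR{each active level $l$}
\STATE Draw a uniform subset $\B\subseteq[n]$ of size $b_l$, and compute $h_\B$ from a fresh probe at $\theta_t$
\STATE If $l=0$, set $\Delta_0=\Phi\,\SM(h_\B)$
\STATE If $l\ge1$, split $\B$ into random halves $\B',\B''$ and set $\Delta_l=\Phi\big(\SM(h_\B)-\frac12\SM(h_{\B'})-\frac12\SM(h_{\B''})\big)$
\ENDFOR
\STATE Set $\hat g_t=\sum_{l\text{ active}}4^l\Delta_l$ and $\theta_{t+1}=\theta_t-\eta\hat g_t$
\ENDFOR
\STATE {\bf Output:} $\theta^{priv}=\sum_{t\le T}\omega_t\theta_t/\sum_{t\le T}\omega_t$, where $\omega_t=(1+1/T)^{-t}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{t:upper}
Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-DP for arbitrary losses, and makes $O((k+1)N^2G^2/\gamma^2)$ value queries in expectation. Under Assumptions~\ref{a:rlc} and~\ref{a:dom},
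\[
\E[L(\theta^{priv};\D)-L(\theta^*;\D)]\lesssim C\Big(\Lambda^6\,\frac{(k+1)G+\gamma\sqrt m}{N}+\tau_m\Big).
\]
\end{theorem}

For the upper bound of Theorem~\ref{t:main}, take an optimal pair $(k,m)$ in \eqref{e:R}, where we may assume $m\le d$, and put $\gamma=\max\{G_k,G/\sqrt m\}$. If $\cR=G$, output $0$.

The main technical step is the analysis of Algorithm~\ref{alg:sm}. Call vectors $h_i$ \emph{flat} if they have norm at most $2G$ and lie within distance $2\gamma$ of a common subspace of dimension at most $k$.

\begin{lemma}\label{l:sm}
$\SM$ is $(1/2,2e^{-\Lambda})$-DP on all inputs. Let $\bar h$ be the mean of $h_1,\dots,h_b$. Let $\kappa=k$ if these vectors are flat, and $\kappa=b$ otherwise. For every matrix $B$ with $M$ columns,
\[
\E\|B(\SM(h_1,\dots,h_b)-\bar h)\|^2\lesssim\frac{\kappa^2\Lambda^6\max_i\|Bh_i\|^2+\Lambda^3\gamma^2\|B\|_F^2}{b^2}.
\]
\end{lemma}

So the isotropic part of the error has scale $\gamma/b$ instead of $G/b$, and the rest is comparable to losing $\tilde O(k)$ examples. The subspace itself is never released.

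Next we show that probes preserve flatness. Let $f_i(\theta)=\E_{x\sim\cN(\theta,r^2I)}\ell(x;z_i)$ and $f=\frac1n\sum_if_i$. Then $f$ is convex and differentiable, its gradients obey Assumption~\ref{a:rlc}, and $L\le f\le L+GC/n$. Write $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$.

\begin{lemma}\label{l:probe}
Suppose Assumption~\ref{a:rlc} holds, and consider probes with any $M\ge5\Lambda$. There is $r'>0$, depending only on $n,d,M,G,C,\gamma,\delta$, such that at every $\theta$:
\begin{enumerate}
\item[(a)] $\|\E\Phi h_i-\nabla f_i(\theta)\|\le G/n$ for all $i$;
\item[(b)] for each orthogonal projection $Q$ of rank $q$, the variable $H_Q=\max_{i\le n}\|Q\Phi h_i\|$ satisfies $\|H_Q\|_{L^4}\lesssim G\sqrt{1+q/M}$;
\item[(c)] $h_1,\dots,h_n$ are flat with probability at least $1-e^{-\Lambda}$.
\end{enumerate}
\end{lemma}

The bias of $\SM$ is small only for large batches, and large batches are expensive in privacy. The random levels give the bias of the largest batch at nearly the privacy cost of the smallest. Below, $\E_t$ is the expectation given everything before step $t$.

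\begin{lemma}\label{l:oracle}
In Algorithm~\ref{alg:main}, for every $p\ge0$ and every orthogonal projection $Q$ of rank at most $2^pm$,
\begin{equation}\label{e:oracle}
\E_t\|Q\hat g_t\|^2\le2^pS^2,\qquad\|Q(\E_t\hat g_t-\nabla f(\theta_t))\|\le2^{p/2}S/\sqrt T.
\end{equation}
\end{lemma}

\begin{lemma}\label{l:sgd}
Let $S\ge G$ and $T\ge1$ be arbitrary, and let $\hat g_t$ be any estimates satisfying \eqref{e:oracle}. The update and output rules of Algorithm~\ref{alg:main} have risk at most $6CS/\sqrt T+3C\tau_m+GC/n$.
\end{lemma}

When $k=0$ there is nothing to shape, and the factor $\Lambda^6$ can be avoided.

\begin{proposition}\label{p:iso}
For each $m\ge1$, an $(\epsilon,\delta)$-DP algorithm with $O(N^2\log(2n))$ value queries has risk $O\big(GC\sqrt{m\log(1/\delta)}/N+C\tau_m\big)$.
\end{proposition}

Since $\tau_k\lesssim G_k\sqrt{d/k}$, this recovers \eqref{e:LLL} with no logarithmic loss and with a query count independent of $d$. The proofs are in Appendix~\ref{app:upper}.

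\section{Lower bound for every profile}\label{s:lower}
Let $\cR^-$ be defined as in \eqref{e:R}, with $\tau_m$ replaced by $\tau_m^-=\max_{l\ge0}2^{l/2}G_{2^lm}$. The sum $\tau_m$ has at most $\log_2(2d)$ nonzero terms, so $\cR\le\cR^-\log_2(2d)$. The next theorem therefore completes Theorem~\ref{t:main}.

\begin{theorem}[Lower bound]\label{t:lower}
If $\delta\le1/(100n)$, then $\Risk\gtrsim C\cR^-/\sqrt{\log(2n)}$.
\end{theorem}

This holds even if the algorithm has complete descriptions of its $n$ losses. The proof uses privacy only between datasets whose losses jointly satisfy Assumption~\ref{a:rlc}.

\subsection{A hard instance with three scales}
We use $k+1$ vectors, each the sum of a shared signal of size $G$ and an individual part of size $G_k$. A private output can correlate with their mean only by having a large norm. A penalty of slope $G_j$ on $j$ coordinates then charges for that norm. Put $\lambda=\sqrt{2\log(100n)}$.

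\begin{lemma}\label{l:hard}
Let $\delta\le1/(100n)$, $K=k+1\le N$, $G_k>0$ and $m=\lceil(32\lambda KG/G_k)^2\rceil$. For every $j$ with $m\le j<d$,
\[
\Risk\gtrsim C\min\{GK/N,\ G_j\sqrt{j/m}\}.
\]
\end{lemma}

\subsection{The number of queries}
Take constant $k$, $d\ge N^2$ and $\gamma=G_k=G/(\sqrt Nd^{1/4})$ in Corollary~\ref{c:two}. Algorithm~\ref{alg:main} then makes $O(N^3\sqrt d)$ queries. The next result shows that risk $\tilde O(GC/N)$ requires $\tilde\Omega(N\sqrt d)$ queries here. So the factor $\sqrt d$ is an unavoidable cost of the larger threshold.

\begin{proposition}\label{p:query}
Let $1\le q\le d/320$ be an integer. Any algorithm, private or not, that accesses the losses through at most $q$ value queries in expectation has worst-case risk $\Omega(C\min\{G,G_{d-1}\sqrt{d/q}\})$.
\end{proposition}

The proofs, and those of the two corollaries, are in Appendix~\ref{app:lower}.

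\begin{thebibliography}{99}\small
\bibitem{BBG} B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS, 2018.
\bibitem{BST} R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.
\bibitem{Bhatia} R. Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.
\bibitem{BG} J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. Winter Simulation Conference, 2015.
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BGSUZ} G. Brown, M. Gaboardi, A. Smith, J. Ullman, L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. NeurIPS, 2021.
\bibitem{BUV} M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. SIAM J. Comput., 2018.
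\bibitem{DJYZZ} Y. Dagan, M. Jordan, X. Yang, L. Zakynthinou, N. Zhivotovskiy. Dimension-free private mean estimation for anisotropic distributions. arXiv:2411.00775.
\bibitem{DJW} J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.
\bibitem{DT} L. D\"umbgen, D. Tyler. Geodesic convexity and regularized scatter estimators. arXiv:1607.05455.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{DSSUV} C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
\bibitem{GLSUZ} R. Gaucher, E. Linder, A. Smith, J. Ullman, L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615.
\bibitem{GGKKM} B. Ghazi, C. Guzm\'an, P. Kamath, R. Kumar, P. Manurangsi. Differentially private optimization with sparse gradients. arXiv:2404.10881.
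\bibitem{GLL} S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. COLT, 2022.
\bibitem{JT} P. Jain, A. Thakurta. (Near) dimension independent risk bounds for differentially private learning. ICML, 2014.
\bibitem{KOV} P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML, 2015.
\bibitem{KRRT} P. Kairouz, M. Ribero, K. Rush, A. Thakurta. Fast dimension independent private AdaGrad on publicly estimated subspaces. arXiv:2008.06570.
\bibitem{KLT} G. Kornowski, D. Liu, K. Talwar. Improved sample complexity for private nonsmooth nonconvex optimization. arXiv:2410.05880.
\bibitem{KMV} P. Kothari, P. Manurangsi, A. Velingker. Private robust estimation by stabilizing convex relaxations. COLT, 2022.
\bibitem{LLL} Y. T. Lee, D. Liu, Z. Lu. The power of sampling: dimension-free risk bounds in private ERM. arXiv:2105.13637.
\bibitem{Li} X. Li, D. Liu, T. Hashimoto, H. Inan, J. Kulkarni, Y. T. Lee, A. Thakurta. When does differentially private learning not suffer in high dimensions? NeurIPS, 2022.
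\bibitem{PTU} N. Peter, E. Tsfadia, J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. COLT, 2024.
\bibitem{RBS} M. Reimherr, K. Bharath, C. Soto. Differential privacy over Riemannian manifolds. NeurIPS, 2021.
\bibitem{SS} V. Singhal, T. Steinke. Privately learning subspaces. NeurIPS, 2021.
\bibitem{SSTT} S. Song, T. Steinke, O. Thakkar, A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. AISTATS, 2021.
\bibitem{Tsf} E. Tsfadia. On differentially private subspace estimation in a distribution-free setting. arXiv:2402.06465.
\bibitem{Tyler} D. Tyler. A distribution-free M-estimator of multivariate scatter. Ann. Statist., 1987.
\bibitem{Wiesel} A. Wiesel. Geodesic convexity and covariance estimation. IEEE Trans. Signal Process., 2012.
\bibitem{ZWB} Y. Zhou, Z. S. Wu, A. Banerjee. Bypassing the ambient dimension: private SGD with gradient subspace identification. arXiv:2007.03813.
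\end{thebibliography}

\appendix
\section{Conclusion and limitations}
Formula \eqref{e:R} gives the risk of unconstrained DP-ERM under restricted Lipschitz continuity when the subspaces are unknown. The bounds match only up to logarithms, which we have not optimized. We count oracle calls in exact real arithmetic, and do not analyze the time needed to compute $A$ in Algorithm~\ref{alg:sm}. The optimal dependence of the query count on $N$ remains open.

\section{Preliminaries}
We use the following standard facts.
\begin{enumerate}
\item[(F1)] \emph{Subsampling} \cite{BBG}. A $(1,\delta_0)$-DP algorithm run on a uniform subset of $b$ out of $n$ entries is $(2b/n,\delta_0)$-DP.
\item[(F2)] \emph{Composition} \cite{KOV}. Fix parameters $(\epsilon_j,\delta_j)$ and let $\upsilon=\sum_j\epsilon_j^2$. For every $\delta'\in(0,1)$, an adaptive composition of $(\epsilon_j,\delta_j)$-DP algorithms is $(\sqrt{2\upsilon\log(1/\delta')}+\upsilon/2,\ \delta'+\sum_j\delta_j)$-DP.
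\item[(F3)] \emph{Group privacy}. For datasets differing in $w\le1/\epsilon$ entries, the DP inequality holds with parameters $(1,ew\delta)$.
\item[(F4)] \emph{Gaussian tails} \cite{BLM}. Let $z$ be standard Gaussian and $E$ symmetric. For $x>0$, we have $z^\top Ez-\tr E\le2\|E\|_F(\sqrt x+x)$ with probability at least $1-e^{-x}$. For $p\ge1$ and any matrix $B$, $\|Bz\|_{L^p}\lesssim\|B\|_F+\sqrt p\|B\|_{op}$. Also $\Pr[\chi_j^2>3j]\le e^{-0.45j}$ and $\Pr[\chi^2_j<j/4]\le e^{-0.3j}$.
\item[(F5)] \emph{Positive definite matrices} \cite[Section 6.1]{Bhatia}. Any two are joined by a geodesic $A_t=A^{1/2}e^{tX}A^{1/2}$, $t\in[0,1]$, with $X$ symmetric. By the semi-parallelogram law, $t\mapsto\frac12\|\log A_t\|_F^2$ is $\|X\|_F^2$-strongly convex.
\item[(F6)] \emph{Local randomizer} \cite{DJW}. There is a randomized map $h\mapsto Y$ on the ball of radius $2G$ in $\R^M$ with $\E Y=h$ and $\|Y\|\lesssim G\sqrt M$, whose output laws on any two inputs are within a factor $e$ of each other.
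\end{enumerate}

\section{Omitted proofs for Section~\ref{s:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{l:sm}}
Let $R=G/\gamma$. Then $\|v_i\|\le R$ and $1+bR^2\le e^\Lambda$. For $v\ne0$, diagonalizing $X$ shows that $t\mapsto\log(v^\top A_tv)$ is a log-sum-exp of affine functions whose slopes are eigenvalues of $X$. It is therefore convex and $\|X\|_F$-Lipschitz, and so is $t\mapsto\log_+(v^\top A_tv/6)$. By (F5), $F$ is strongly convex along geodesics. It is continuous with compact sublevel sets, so it has a unique minimizer $A$.

\paragraph{Optimality condition.}
Put $s_i=v_i^\top Av_i$ and $u_i=A^{1/2}v_i/\sqrt{s_i}$, with $u_i=0$ if $v_i=0$. Let $W_i$ be $\{0\}$, $[0,1]$ or $\{1\}$ according as $s_i<6$, $s_i=6$ or $s_i>6$. The right derivative of $F(A_t)$ at $t=0$ is
\[
\tr(X\log A)+\beta\sum_i\max_{w\in W_i}w\,u_i^\top Xu_i.
\]
As a function of $X$, this is the support function of the compact convex set $\log A+\beta\sum_iW_iu_iu_i^\top$. It is nonnegative, so the set contains $0$. Thus there are $w_i\in W_i$ with
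\begin{equation}\label{e:kkt}
\log A^{-1}=\beta\sum_iw_iu_iu_i^\top.
\end{equation}
Multiply on both sides by $A^{-1/2}$. Since $w_i>0$ forces $s_i\ge6$, we get $A^{-1}\log A^{-1}\preceq\beta\sum_iw_iv_iv_i^\top$. The inequality $x\le1+x\log x$ gives the first bound below, and \eqref{e:kkt} then gives the second:
\begin{equation}\label{e:cov}
A^{-1}\preceq I+\beta\sum_iw_iv_iv_i^\top\preceq e^\Lambda I,
\qquad\sum_iw_iu_iu_i^\top\preceq\frac\Lambda\beta I.
\end{equation}

\paragraph{Stability of the covariance.}
Replace $v_1$ by $v_1'$, and mark the new quantities with primes. Write $A'=A^{1/2}e^XA^{1/2}$. Strong convexity gives $F(A')-F(A)\ge\frac12\|X\|_F^2$ and $F'(A)-F'(A')\ge\frac12\|X\|_F^2$. In the sum of the left sides only the two hinge terms of index $1$ remain. Hence $\|X\|_F^2\le2\beta\|X\|_F$. So $E=e^X-I$ satisfies
\[
\|E\|_F\le e^{2\beta}-1\le3\beta\le0.03.
\]

\paragraph{Stability of the mean.}
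For $i\ge2$ we have $s_i'=s_i(1+u_i^\top Eu_i)$. Let $O=\{i\ge2:c_i\ne c_i'\}$. If $i\in O$, then $\max\{s_i,s_i'\}>16$, so $s_i>6$ and $w_i=1$. The numbers $a_i=(c_i-c_i')\sqrt{s_i}$ satisfy
\[
|a_i|\le4\big|1-(1+u_i^\top Eu_i)^{-1/2}\big|\le4\|Eu_i\|.
\]
Applying the second part of \eqref{e:cov} twice,
\[
\Big\|\sum_{i\in O}a_iu_i\Big\|^2\le\frac\Lambda\beta\sum_{i\in O}a_i^2\le16\Big(\frac\Lambda\beta\Big)^2\|E\|_F^2\le(12\Lambda)^2.
\]
Also $\|A^{1/2}c_1v_1\|\le4$ and $\|A^{1/2}c_1'v_1'\|\le5$. Therefore $\nu=\sigma^{-1}A^{1/2}\sum_i(c_i'v_i'-c_iv_i)$ has norm at most $21\Lambda/\sigma=0.105/\sqrt\Lambda$.

\paragraph{Privacy.}
After a common affine change of variables, the two output laws are $\cN(0,I)$ and $\cN(\nu,(I+E)^{-1})$. Their log density ratio at $z$ is
\[
\tfrac12(z^\top Ez-\tr E)+\tfrac12\big(\tr E-\log\det(I+E)\big)-\nu^\top(I+E)z+\tfrac12\nu^\top(I+E)\nu.
\]
Let $z\sim\cN(0,I)$. Outside an event of probability $2e^{-\Lambda}$, the first term is at most $6\beta\Lambda=0.06$ by (F4), and the third is at most $1.03\|\nu\|\sqrt{2\Lambda}<0.16$. The second is at most $\|E\|_F^2/2<0.01$, and the fourth is below $0.01$. The sum is less than $1/2$, which proves privacy.

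\paragraph{Accuracy.}
Let $\pi_i=\min\{1,2G/\|h_i\|\}$ and $H=\max_i\|Bh_i\|$. We have
\[
b(\SM-\bar h)=-\sum_i(1-c_i\pi_i)h_i+2\gamma\sigma A^{-1/2}Z.
\]
By the first part of \eqref{e:cov},
\begin{equation}\label{e:acc}
b^2\,\E\|B(\SM-\bar h)\|^2\le\Big(\sum_i(1-c_i\pi_i)\Big)^2H^2+\sigma^2\beta\Big(\sum_iw_i\Big)H^2+4\gamma^2\sigma^2\|B\|_F^2.
\end{equation}
Both sums are at most $b$, which gives the claim with $\kappa=b$.

Now let the input be flat, and let $\Pi$ project onto the subspace in that definition. The function
\[
\mathcal L(A_*)=\tfrac12\|\log A_*\|_F^2+\beta\sum_{i:w_i>0}w_i\log(v_i^\top A_*v_i/6)
\]
is convex along geodesics and is stationary at $A$ by \eqref{e:kkt}. So $A$ minimizes it. The matrix $A_\circ=R^{-2}\Pi+(I-\Pi)$ has $v_i^\top A_\circ v_i\le2$ for all $i$. Thus
\[
0\le\mathcal L(A)\le\mathcal L(A_\circ)\le\tfrac12k\Lambda^2-\beta\sum_iw_i,
\]
that is, $\sum_iw_i\le50k\Lambda^3$. Here every $\pi_i=1$, and $c_i<1$ implies $w_i=1$. So both sums in \eqref{e:acc} are at most $50k\Lambda^3$, which gives the claim with $\kappa=k$.\qed

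\subsection{Proof of Lemma~\ref{l:probe}}
Almost surely every loss is differentiable at $x$. The gradients $g_i=\nabla\ell(x;z_i)$ are independent of $\Phi$. Put $e_i=h_i-\Phi^\top g_i$. Its coordinates are nonnegative by convexity, and $\|e_i\|\le2G\|\Phi\|_F$. With $U\sim\cN(0,I_d)$, each coordinate has mean
\[
\frac{\E\ell(\theta+\sqrt{r^2+r'^2/M}\,U;z_i)-\E\ell(\theta+rU;z_i)}{r'}\le\frac{G\sqrt d\,r'}{2rM}.
\]
Hence $\E\max_i\|e_i\|\le nG\sqrt d\,r'/(2r)$. Let $\Xi=(1+\|\Phi\|_F)\max_i\|e_i\|$. By Cauchy--Schwarz,
\[
(\E\Xi^4)^2\le\E\max_i\|e_i\|\cdot\E\big[(1+\|\Phi\|_F)^8(2G\|\Phi\|_F)^7\big].
\]
We can therefore fix $r'$, with $r'/C$ inverse polynomial in the parameters, so that $\|\Xi\|_{L^4}\le\gamma e^{-\Lambda}\le G/n$. Part (a) follows because $\E\Phi\Phi^\top=I$ and $\E g_i=\nabla f_i(\theta)$.

For (b), fix a unit vector $g$ and let $y=\Phi^\top g\sim\cN(0,I_M/M)$. The matrix $(I-gg^\top)\Phi$ is independent of $y$. So $\Phi\Phi^\top g$ has the law of
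\[
\|y\|^2g+\|y\|M^{-1/2}(I-gg^\top)U,
\]
with $U$ independent of $y$. By (F4) and $M\ge\Lambda$, we get $\|Q\Phi\Phi^\top g\|_{L^\Lambda}\lesssim1+\sqrt{q/M}$. A maximum over $n$ such variables costs a factor $n^{1/\Lambda}\le e$ in $L^\Lambda$. Now use $\|g_i\|\le G$, $\Lambda\ge4$ and $\|\Phi e_i\|\le\Xi$.

For (c), (F4) and Markov's inequality show that, except with probability $2ne^{-0.45M}+256e^{-4\Lambda}\le e^{-\Lambda}$, all $i$ satisfy
\[
\|\Phi^\top g_i\|\le\sqrt3G,\qquad\|\Phi^\top(I-P_k)g_i\|\le\sqrt3\gamma,\qquad\|e_i\|\le\gamma/4.
\]
Then the $h_i$ are flat with respect to the range of $\Phi^\top P_k$.\qed

\subsection{Proof of Lemma~\ref{l:oracle}}
Condition on the past. Let $Q$ have rank $q$, and put $\Gamma=G\sqrt{1+q/M}$. For a uniform batch $\B$ of size $b_l$, define $Y_l=\Phi\,\SM(h_\B)$ and $\mathrm{err}_l=Y_l-\Phi\bar h_\B$, where $\bar h_\B$ is the batch mean.

Apply Lemma~\ref{l:sm} with $B=Q\Phi$, given the probe and the batch. Note that $\E\|Q\Phi\|_F^2=q$. Lemma~\ref{l:probe}, with Cauchy--Schwarz on the event that flatness fails, gives
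\[
\E\|Q\,\mathrm{err}_l\|^2\lesssim\frac{(k^2+b_l^2e^{-\Lambda/2})\Lambda^6\Gamma^2+\Lambda^3\gamma^2q}{b_l^2}\lesssim4^{-l}\Gamma^2.
\]
The last step uses $b_l^2e^{-\Lambda/2}\le1$ and $\Lambda^3\gamma^2\le2b_0^2G^2/M$.

For $l\ge1$ the exact means cancel in $\Delta_l$, because $\bar h_\B=\frac12(\bar h_{\B'}+\bar h_{\B''})$. Each half is a uniform batch of size $b_{l-1}$. Hence $\|Q\Delta_l\|_{L^2}\lesssim2^{-l}\Gamma$. This also holds for $l=0$, since $\|Q\Phi\bar h_\B\|\le H_Q$. Level $l$ is active with probability $4^{-l}$, so
\[
\|Q\hat g_t\|_{L^2}\le\sum_{l=0}^J2^l\|Q\Delta_l\|_{L^2}\lesssim(J+1)\Gamma\le\Lambda\Gamma.
\]
The expectations telescope to $\E_t\hat g_t=\E Y_J$. By Lemma~\ref{l:probe}(a),
\[
\|Q(\E_t\hat g_t-\nabla f(\theta_t))\|\le G/n+\|Q\,\mathrm{err}_J\|_{L^2}\lesssim\Gamma/\sqrt T.
\]
Finally, $q\le2^pm$ implies $\Gamma\le2^{p/2}G\sqrt{1+m/M}$. So \eqref{e:oracle} holds when $c_0$ is large enough.\qed

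\subsection{Proof of Lemma~\ref{l:sgd}}
Write $P=P_m$, $g_t=\nabla f(\theta_t)$ and $\xi_t=\hat g_t-g_t$. Remove from the iterates the noise outside the range of $P$:
\[
y_t=\theta_t+\eta(I-P)\sum_{s<t}\xi_s,\qquad\text{so that}\qquad y_{t+1}=y_t-\eta(g_t+P\xi_t).
\]

We first bound the effect of the removed noise. Take $P_j=I$ for $j\ge d$. Let $V_p$ be the sum of the ranges of $P_m,P_{2m},\dots,P_{2^pm}$. For $p\ge1$ let $Q_p$ project onto $V_p\cap V_{p-1}^\perp$. Then $I-P=\sum_{p\ge1}Q_p$, the rank of $Q_p$ is at most $2^pm$, and $\|Q_pg_t\|\le G_{2^{p-1}m}$.

Split $Q_p\sum_{s<t}\xi_s$ into a martingale and a sum of conditional means. By \eqref{e:oracle}, each part has expected norm at most $2^{p/2}S\sqrt T$. Since $\eta S\sqrt T=C$,
\[
\E\langle g_t,\theta_t-y_t\rangle\le2C\sum_{p\ge1}2^{p/2}G_{2^{p-1}m}\le3C\tau_m.
\]
With $a_t=\E\langle g_t,y_t-\theta^*\rangle$, convexity gives $\E f(\theta_t)-f(\theta^*)\le a_t+3C\tau_m$.

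Next let $D_t=\E\|y_t-\theta^*\|^2$. The vector $g_t+P\xi_t=P\hat g_t+(I-P)g_t$ has second moment at most $2S^2$. Using the bias bound in \eqref{e:oracle},
\[
D_{t+1}\le D_t-2\eta a_t+\frac{2C\sqrt{D_t}}{T}+\frac{2C^2}T\le\Big(1+\frac1T\Big)D_t-2\eta a_t+\frac{3C^2}T.
\]
Multiply by $\omega_t$ and sum over $t$. Since $D_1\le C^2$, this gives $2\eta\sum_t\omega_ta_t\le4C^2$. As $\sum_t\omega_t\ge T/e$, the weighted average of the $a_t$ is at most $2eCS/\sqrt T$. Jensen's inequality and $L\le f\le L+GC/n$ finish the proof.\qed

\subsection{Proof of Theorem~\ref{t:upper}}
If $J<0$, then $N<4(k+1)\Lambda^{9/2}$, and the output $0$ has risk at most $GC$, as required. Assume $J\ge0$.

\paragraph{Privacy guarantee.}
The activations are independent of the data. The number of activations of level $l$ is binomial with mean $4^{J-l}\ge1$. By a Chernoff bound it exceeds $\Lambda4^{J-l}$ with probability at most $2^{-\Lambda}$. Fix activations for which this happens at no level.

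Given $\theta_t$ and the randomness of a probe, $h_i$ depends only on $z_i$. Each member of a batch enters at most two calls of $\SM$. By Lemma~\ref{l:sm} and (F1), releasing $\Delta_l$ is $(2b_l/n,4e^{-\Lambda})$-DP. The squares of the first parameters sum to
\[
\upsilon\le\sum_{l=0}^J\Lambda4^{J-l}\Big(\frac{2b_l}n\Big)^2\le\frac{4\Lambda^2b_J^2}{n^2}\le\frac{\epsilon^2}{4\Lambda}.
\]
Apply (F2) with $\delta'=e^{-\Lambda}$. The first parameter is at most $\epsilon/\sqrt2+\epsilon/8<\epsilon$. The second, including the excluded activations, is at most $(4T\Lambda+1)e^{-\Lambda}+\Lambda2^{-\Lambda}\le\delta$, because $4T\Lambda\le n^2$.

\paragraph{Utility guarantee.}
Maximality of $J$ gives $\sqrt T>N/(8\Lambda^{3/2}b_0)$, and \eqref{e:par} gives $b_0G/\sqrt M\le\Lambda^{3/2}\gamma$. Hence
\[
\frac S{\sqrt T}\lesssim\frac{\Lambda^{5/2}b_0G(1+\sqrt{m/M})}{N}\le\frac{\Lambda^{11/2}(k+1)G+\Lambda^4\gamma\sqrt m}{N}.
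\]
Now apply Lemmas~\ref{l:oracle} and~\ref{l:sgd}.

\paragraph{Oracle complexity.}
The expected number of queries is
\[
T(M+1)\sum_{l=0}^J4^{-l}b_l\le2Tb_0(M+1)\lesssim\frac{N^2M}{\Lambda^3b_0}\lesssim\frac{(k+1)N^2G^2}{\gamma^2}.
\]
This completes the proof.\qed

\subsection{Proof of Proposition~\ref{p:iso}}
Take $k=0$, $\gamma=G$, $M=5\Lambda$ and $T=\lfloor N^2/(32\log(1/\delta))\rfloor$. If $T=0$, output $0$. Otherwise, at each step probe one uniformly random example, clip $h_i$ to norm $2G$, apply (F6) to obtain $Y$, and set $\hat g_t=\Phi Y$. Each step is $(2/n,0)$-DP, so (F2) gives $(\epsilon,\delta)$-DP. The number of queries is $T(M+1)\lesssim N^2\log(2n)$.

Let $Q$ have rank $q\ge1$, and let $Y_0$ be an independent output of (F6) on input $0$. Given the probe, the law of $Y$ is at most $e$ times that of $Y_0$. Thus
\[
\E\|Q\Phi Y\|^2\le e\,\E\|Q\Phi Y_0\|^2=\frac{eq}M\E\|Y_0\|^2\lesssim G^2q.
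\]
Clipping changes nothing on flat vectors. So by Lemma~\ref{l:probe} the projected bias is at most $G/n+\|H_Q\|_{L^2}e^{-\Lambda/2}\lesssim G\sqrt{q/T}$. Hence \eqref{e:oracle} holds with $S=c_0G\sqrt m$, and Lemma~\ref{l:sgd} applies.\qed

\section{Omitted proofs for Section~\ref{s:lower} and the corollaries}\label{app:lower}

\subsection{Proof of Lemma~\ref{l:hard}}
\paragraph{The instance.}
The losses depend only on the first $j$ coordinates, so we discard the other coordinates of the output and work in $\R^j$. Put $a=G/8$ and $s=G_k/8$. Draw independent vectors $\mu\sim\cN(0,a^2I/j)$ and $u_1,\dots,u_K\sim\cN(0,s^2I/j)$. Let $x_i=\mu+u_i$, and let $\bar x$ be their mean. Define
\[
\ell(\theta;\perp)=\frac{G_j}4(\|\theta\|-C)_+,\qquad
\ell(\theta;x)=\Big(\frac{aC}4-\langle x,\theta\rangle\Big)_++\ell(\theta;\perp).
\]
The dataset has $w=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$ copies of each $x_i$, and $n-Kw\ge0$ copies of $\perp$.

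Let $\mathcal G$ be the event that $a/2\le\|\mu\|\le2a$ and that, for all $i$, $\|u_i\|\le2s$ and $\langle u_i,\mu\rangle\ge-a\|\mu\|/4$. Since $s\le a$ and $j\ge1024\lambda^2$, Gaussian tail bounds give $\Pr[\mathcal G^c]\le(2K+2)e^{-j/32}\le0.01$.

On $\mathcal G$, all the losses attain their minimum value $0$ at $C\mu/\|\mu\|$. Every subgradient has the form $-\alpha x_i+p$ with $\alpha\in[0,1]$, $p\in\R^j$ and $\|p\|\le G_j/4$. Its norm is at most $G$. Assumption~\ref{a:rlc} holds at each rank $q\ge1$:
\begin{itemize}
\item For $q\le k$, project onto $\mu$. The residual is at most $G_k/4+G_j/4\le G_q$.
\item For $k<q<j$, project onto the span of $x_1,\dots,x_K$. The residual is at most $G_j/4\le G_q$.
\item For $q\ge j$, project onto $\R^j$. The residual is zero.
\end{itemize}

\paragraph{Tracing.}
Let $\theta$ be the output of a private algorithm, which we extend arbitrarily to inadmissible inputs. Let $\mathcal T_i$ be the event $\langle\theta,u_i\rangle>\lambda s\|\theta\|/\sqrt j$. If the copies of $x_i$ are replaced by $\perp$, the output is independent of $u_i$, and this event has probability at most $e^{-\lambda^2/2}=1/(100n)$. Apply (F3) for each $(\mu,u_1,\dots,u_K)\in\mathcal G$ and integrate. This gives $\Pr[\mathcal T_i\cap\mathcal G]\le e/(100n)+ew\delta$. Since $Kw\le n$,
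\[
\Pr\Big[\bigcup_i\mathcal T_i\Big]\le\frac{2e}{100}+0.01<0.07.
\]

The dataset is a function of $x_1,\dots,x_K$. So, given these vectors and $\theta$, the vector $\frac1K\sum_iu_i=\bar x-\mu$ is Gaussian with mean $\frac{s^2}{s^2+Ka^2}\bar x$. Consider the event
\[
\mathcal E=\Big\{\frac{s^2}{s^2+Ka^2}\langle\theta,\bar x\rangle>\frac{\lambda s\|\theta\|}{\sqrt j}\Big\}.
\]
On $\mathcal E$, symmetry of the Gaussian shows that some $\mathcal T_i$ occurs with conditional probability at least $1/2$. Hence $\Pr[\mathcal E]\le0.14$. With probability at least $0.85$, therefore, $\mathcal G$ holds and
\begin{equation}\label{e:corr}
\langle\theta,\bar x\rangle\le\frac{2\lambda Ka^2}{s\sqrt j}\|\theta\|\le\frac a{16}\sqrt{\frac mj}\,\|\theta\|.
\end{equation}

\paragraph{The loss.}
Assume \eqref{e:corr}. If $\|\theta\|\le2C\sqrt{j/m}$, then $\langle\theta,\bar x\rangle\le aC/8$, and convexity of the hinge gives
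\[
L(\theta;\D)\ge\frac{Kw}n\cdot\frac{aC}8\ge\frac{GCK}{128N}.
\]
Otherwise, since $j\ge m$, the penalty gives $L(\theta;\D)\ge\frac14CG_j\sqrt{j/m}$. By averaging, some dataset arising from $\mathcal G$ has the claimed risk.\qed

\subsection{Proof of Theorem~\ref{t:lower}}
Let $K=\lfloor\cR^-N/(68\lambda G)\rfloor$. Note that $K\le N$.

Suppose first that $K\ge1$, and put $k=K-1$. Then $G_k>0$, since otherwise the pair $(k,d)$ would give $\cR^-\le KG/N<\cR^-$. For $m$ as in Lemma~\ref{l:hard},
\[
\frac{KG+G_k\sqrt m}N\le\frac{34\lambda KG}N\le\frac{\cR^-}2.
\]
The definition of $\cR^-$ forces $\tau_m^-\ge\cR^-/2$. So some $j=2^lm<d$ has $G_j\sqrt{j/m}\ge\cR^-/2$. Also $GK/N\ge\cR^-/(136\lambda)$. Lemma~\ref{l:hard} gives $\Risk\gtrsim C\cR^-/\lambda$.

If $K=0$, then $\cR^-\lesssim\lambda G\min\{1,1/N\}$. Let $w=\min\{n,\lfloor1/\epsilon\rfloor\}$. Let $\D_\pm$ contain $w$ copies of the loss $G|\theta_1\mp C|$, where $\theta_1$ is the first coordinate, and let the other losses be zero. These datasets are admissible for every profile. By (F3),
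\[
\Pr_{\D_+}[\theta_1>0]\le e\Pr_{\D_-}[\theta_1>0]+0.03.
\]
So $\Pr_{\D_+}[\theta_1\le0]\ge1/5$ or $\Pr_{\D_-}[\theta_1>0]\ge1/5$. In either case the risk is at least $wGC/(5n)\gtrsim GC\min\{1,1/N\}$.\qed

\subsection{Proof of Proposition~\ref{p:query}}
Draw $v$ uniformly from the unit sphere, and give every example the loss
\[
\frac G2(C-\langle v,\theta\rangle)_++\frac{G_{d-1}}2(\|\theta\|-C)_+.
\]
It satisfies Assumption~\ref{a:rlc} by projecting onto $v$, and it vanishes at $Cv$. A query at $\theta$ can be answered from $\langle v,\theta\rangle$.

Stop the algorithm, with output $0$, if it attempts more than $4q$ queries. This happens with probability at most $1/4$. Orthonormalize the queries and the output in order, and pad to $5q$ vectors. Each vector is determined by the algorithm's coins and the coordinates of $v$ along the previous ones. By rotation invariance, the $5q$ coordinates of $v$ along these vectors have the same law as its first $5q$ standard coordinates. Their squares thus have expected sum $5q/d$.

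By Markov's inequality, with probability at least $1/2$ the algorithm is not stopped and its output satisfies $\langle v,\theta\rangle\le\sqrt{20q/d}\,\|\theta\|$. Then either $\langle v,\theta\rangle\le C/2$, or $\|\theta\|\ge\frac C2\sqrt{d/(20q)}\ge2C$. The loss is $\Omega(GC)$ in the first case and $\Omega(CG_{d-1}\sqrt{d/q})$ in the second.\qed

\subsection{Proofs of Corollaries~\ref{c:two} and~\ref{c:poly}}
In Corollary~\ref{c:two}, we have $\tau_m\ge G$ for $m<k$, $\tau_m\asymp G_k\sqrt{d/m}$ for $k\le m<d$, and $\tau_d=0$. The profile is piecewise constant, so the first index in \eqref{e:R} may be restricted to $0$, $k$ and $d$. The choice $d$ is dominated by the pair $(0,d)$. For $H\in\{G,G_k\}$, balancing the two terms gives
\[
\min_{k\le m\le d}\Big(\frac{H\sqrt m}N+\tau_m\Big)\asymp\min\Big\{H\rho,\ \frac{H\sqrt k}N+\sqrt{HG_k\rho}\Big\}.
\]
Index $0$ has $H=G$ and yields the second and third terms of the corollary. Index $k$ has $H=G_k$ and adds $(k+1)G/N$, which yields the fourth.

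In Corollary~\ref{c:poly}, put $p=2c+2c^2$. Summing a geometric series gives $\tau_m=O_c(Gm^{-c})$. Apply Theorem~\ref{t:upper} with
\[
K=k+1=\lceil N^{1/(1+p)}\rceil,\qquad\gamma=GK^{-c},\qquad m=\lceil K^{2+2c}\rceil.
\]
Then $\gamma\sqrt m\le2GK$, $\tau_m=O_c(GK^{-p})$ and $\Lambda=O_c(\log(n/\delta))$. This gives the stated risk. The number of queries is $O(N^2K^{1+2c})=O_c(N^3)$.

For the lower bound, take any pair $(k,m)$ with $m\le d$, and let $y=m^{1/(2+2c)}$. Either $k+1\ge y$ or $G_k\ge Gy^{-c}$. In both cases $(k+1)G+G_k\sqrt m\ge Gy$. If $m=d\ge N^2$, then $y\ge N^{1/(1+p)}$. If $m<d$, then $\tau_m^-\ge2^{-c}Gy^{-p}$, and $y/N+y^{-p}\ge N^{-p/(1+p)}$. Hence $\cR^-=\Omega_c(GN^{-p/(1+p)})$, and Theorem~\ref{t:lower} applies.\qed

\end{document}
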